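# How many coins does the continuity correction need? Best approximations of rounded normal laws by Bernoulli convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a continuity corrected normal approximation, with normal variance $\sigma^2$, can be for an integer shift of a sum of $n$ independent Bernoulli variables whose success probabilities may be chosen freely. Errors are measured by interval probabilities.

The answer is governed by the harmonic numbers $H_r$. If $r\ge1$ is fixed, $\sigma\to\infty$, and $n/\sigma^2$ tends to a point strictly between $4H_r$ and $4H_{r+1}$, then the least possible error has the exact order $\sigma^{-2r}$, and we find the asymptotic constant. For all $\sigma\ge1$ and $0<\varepsilon\le\frac12$, we determine the least $n$ allowing an error of at most $\varepsilon$, up to an absolute constant times $\sigma^2$. For $\varepsilon\le e^{-\sigma^2}$ it is $2\sigma\sqrt{2\log(1/\varepsilon)}+8\sigma^2\log\sigma+O(\sigma^2)$.

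## 0. Introduction

A continuity corrected normal approximation replaces a law $P$ on $\mathbb Z$ with a *rounded normal law* $R=R_{\mu,\sigma}$, given by
$$R(\{k\})\ :=\ \Phi\Big(\tfrac{k+1/2-\mu}{\sigma}\Big)-\Phi\Big(\tfrac{k-1/2-\mu}{\sigma}\Big)\quad\text{for }k\in\mathbb Z .$$
Its error is $d(P,R):=\sup_I|P(I)-R(I)|$, with $I$ ranging over all intervals.

Without the correction, every Bernoulli convolution with standard deviation $\sigma\ge1$ has a normal approximation error of the exact order $1/\sigma$, whatever its success probabilities are. See Mattner (2025, Theorem 1.1 and Remark 1.2(e)). With the correction, the success probabilities matter. For symmetric binomial laws the error drops below $0.017/\sigma^2$, by a theorem of van Nerven (2024) presented by Mattner (2025, Theorem 3.1), who remarks that this has no simple counterpart for other binomial laws.

Comparing these two theorems suggests a question: *can suitably unequal coins do better than fair ones, and by how much?* We put
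$$\mathcal P_n:=\{\delta_\ell*\mathrm B_{q_1}*\dots*\mathrm B_{q_n}:\ \ell\in\mathbb Z,\ q\in[0,1]^n\},$$
call the factors $\mathrm B_{q_i}$ *coins*, and study, for given $\mu$ and $\sigma$,
$$\Delta_n:=\inf_{P\in\mathcal P_n}d(P,R),\qquad N(\varepsilon):=\min\{n:\ d(P,R)\le\varepsilon\text{ for some }P\in\mathcal P_n\}.$$

Theorem 1.1 describes, for $\sigma\ge1$, infinitely many coins for which the error is zero. Our main results are Theorem 2.1, giving $\Delta_n$ asymptotically for $n$ of the order $\sigma^2$ between consecutive thresholds $4H_r\sigma^2$, and Theorem 3.1, giving $N(\varepsilon)$ up to $O(\sigma^2)$ for all $\sigma\ge1$ and $\varepsilon\le\frac12$.

We know of no earlier treatment of $\Delta_n$ or $N(\varepsilon)$. Lattice Edgeworth expansions, as in Kolassa and McCullagh (1990), show that matching more cumulants improves the order of approximation, but not which cumulants $n$ coins can produce. That Bernoulli convolutions are close if their first moments agree is known from Roos (2000) and Daskalakis and Papadimitriou (2015). Diakonikolas, Kane and Stewart (2016) use this principle to reduce the number of *distinct* success probabilities, whereas we minimise the number of trials.

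Sections 1–3 contain the theorems with remarks, and sections 4–6 the proofs. We write $H_r:=\sum_{k=1}^r\frac1k$ with $H_0=0$, and $\operatorname{osc}h:=\sup h-\inf h$. Further, $\varphi_\sigma$ is the centred normal density with standard deviation $\sigma$, $\varphi:=\varphi_1$, and $L_k$ is the Legendre polynomial of degree $k$ for the interval $[0,1]$, normalised by $L_k(1)=1$.

## 1. Infinitely many coins: the continuity correction can be exact

**Theorem 1.1.** *Let $\mu\in\mathbb R$ and $\sigma\ge1$. Then $R_{\mu,\sigma}$ is the law of $\sum_{j\ge1}X_j-\sum_{j\le0}(1-X_j)$ for independent $X_j\sim\mathrm B_{p_j}$, where the numbers $t_j:=\log\frac{1-p_j}{p_j}$ are strictly increasing and satisfy*
$$\big|\mu+\sigma^2t_j-(j-\tfrac12)\big|<1\quad\text{for }j\in\mathbb Z.\tag{1}$$

**Remarks 1.2.**

**(a)** For the discrete normal law, with masses proportional to $\varphi_\sigma(k-\mu)$, Jacobi's triple product gives such a representation with exactly equidistant $t_j$; compare Kemp (1997).

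**(b)** If $X$ is a Bernoulli sum, then so is $\lfloor X/k\rfloor$ in law, by Ghosh, Liggett and Pemantle (2017); see Tang and Tang (2019, Theorem 4.3). Together with the central limit theorem, this already yields $\Delta_n\to0$ for $n\to\infty$. What we need is the localisation (1).

**(c)** Discarding the coins with $|t_j|>U$ causes, by (1), an error $O(\sigma^2e^{-U})$. Hence $N(\varepsilon)\le2\sigma^2\log(\sigma^2/\varepsilon)+O(\sigma^2)$ for $\varepsilon\le\frac12$. This turns out to be far from optimal.

## 2. Boundedly many coins per unit of variance: thresholds at the harmonic numbers

For $r\ge1$, let $T_r>0$ be the minimum of $\operatorname{osc}(\varphi\,\Pi)$ over all real monic polynomials $\Pi$ of degree $2r+1$, and let
$$\gamma_r:=\frac{2(2r+1)\,T_r}{r(r+1)^2\binom{2r+2}{r+1}^2}.$$

**Theorem 2.1.** *For each integer $r\ge1$ there is a constant $n_r$ such that, for $\sigma\to\infty$,*
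$$\Delta_n\ =\ \big(\gamma_r+o(1)\big)\,\frac{4H_{r+1}\sigma^2-n}{n-4H_{r-1}\sigma^2}\cdot\frac1{\sigma^{2r}}\ +\ O\Big(\frac1{\sigma^{2r+2}}\Big)\tag{2}$$
*holds uniformly in $\mu\in\mathbb R$ and in the integers $n$ with $4H_r\sigma^2+n_r\le n\le4H_{r+1}\sigma^2$.*

**Remarks 2.2.** All limits here refer to $\sigma\to\infty$.

**(a)** If $n/\sigma^2\to c\in\,]4H_r,4H_{r+1}[\,$, then
$$\sigma^{2r}\Delta_n\ \to\ \gamma_r\,\frac{4H_{r+1}-c}{c-4H_{r-1}} .$$
So the orders $\sigma^{-2},\sigma^{-4},\sigma^{-6},\sigma^{-8},\ldots$ take over as $n/\sigma^2$ passes $4,\,6,\,\frac{22}3,\,\frac{25}3,\ldots$

**(b)** For fixed $r\ge2$, we have $\Delta_n=O(\sigma^{-2r})$ iff $n\ge4H_r\sigma^2-O(1)$.

**(c)** Apart from boundedly many coins, our asymptotically optimal laws use only $r+1$ different success probabilities. These approach the zeros of $L_{r+1}$ as $n/\sigma^2$ increases to $4H_{r+1}$. The simplest example beyond fair coins is
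$$P=\mathrm B_{k,q}*\mathrm B_{k,1-q},\qquad q=\tfrac12-\tfrac1{\sqrt{12}},\qquad \mu=k,\qquad\sigma^2=\tfrac k3-\tfrac1{12},$$
with $d(P,R)=O(k^{-2})$.

**(d)** Sheppard's correction $-\frac1{12}$ in (c) is essential. If $\mu$ and $\sigma^2$ are taken to be the mean and the variance of $P\in\bigcup_n\mathcal P_n$, then always $\liminf\sigma^2d(P,R)>0$. With that convention, no choice of coins improves on the order in van Nerven's theorem.

## 3. The number of coins needed for an arbitrary accuracy

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds. Let $\mu\in\mathbb R$, $\sigma\ge1$, $\varepsilon\in\,]0,\frac12]$, and*
$$\lambda:=\log\frac1\varepsilon,\qquad\lambda_0:=\lambda\wedge\sigma^2,\qquad\rho:=\frac{\lambda_0}{\log(e\sigma^2/\lambda_0)} .$$
*Then*
$$\Big|\,N(\varepsilon)-2\sigma\sqrt{2\lambda}-4\sigma^2\log(1+\rho)\,\Big|\ \le\ C\sigma^2 .\tag{3}$$

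**Remarks 3.2.**

**(a)** For $e^{-\sigma^2}\le\varepsilon\le e^{-1}$ we get $N(\varepsilon)\le4\sigma^2\log\log\frac1\varepsilon+O(\sigma^2)$, with an iterated logarithm where Remark 1.2(c) has a single one. For $\varepsilon=\exp(-\sigma^\beta)$ with $\beta\in\,]0,2]$ fixed and $\sigma\to\infty$, we get $N(\varepsilon)\sim4\beta\sigma^2\log\sigma$.

**(b)** For $\varepsilon\le e^{-\sigma^2}$, (3) reads
$$N(\varepsilon)=2\sigma\sqrt{2\log(1/\varepsilon)}+8\sigma^2\log\sigma+O(\sigma^2).$$
The first term is, up to $O(\sigma)$, the length of support needed by an arbitrary law on $\mathbb Z$ within $\varepsilon$ of $R$. So the extra cost of insisting on independent coins is $8\sigma^2\log\sigma+O(\sigma^2)$, however small $\varepsilon$ is.

**(c)** We have not tried to obtain a numerically useful value of $C$.

## 4. Proofs for and complements to section 1

We put $R_k:=R(\{k\})$ and $f(z):=\sum_kR_kz^k$ for $z\in\mathbb C\setminus\{0\}$. The generating function of any other law $P$ is denoted by $f_P$.

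*Proof of Theorem 1.1.* 1. The mass $R_k$ is the value at $k$ of the convolution of $\varphi_\sigma(\cdot-\mu)$ with the uniform density on $[-\frac12,\frac12]$. Hence Poisson summation gives
$$f(e^t)=\sum_{l\in\mathbb Z}M(t+2\pi il),\qquad M(t):=e^{\mu t+\sigma^2t^2/2}\,\frac{\sinh(t/2)}{t/2}.\tag{4}$$
For $t=\tau+iy$ with $\tau\in\mathbb R$ and $0\le y\le\pi$, and for $l\ne0$, we have
$$\Theta_l(t):=\frac{M(t+2\pi il)}{M(t)}=(-1)^le^{2\pi il(\mu+\sigma^2\tau)}\,e^{-2\pi\sigma^2l(y+\pi l)}\,\frac t{t+2\pi il}.$$
So $\sum_{l\ne0,-1}|\Theta_l|<10^{-8}$ and $|\Theta_{-1}|\le e^{-2\pi(\pi-y)}$. In particular,
$$0.99\,M(\tau)\le f(e^\tau)\le1.01\,M(\tau).\tag{5}$$

2. Let $\psi(\tau):=\mu+\sigma^2\tau+\frac1\pi\arctan\frac\tau\pi$, $\tau_j:=\psi^{-1}(j)$, and $\xi_j:=e^{\tau_j}$. As $y$ runs from $0$ to $\pi$, the numbers $\sinh(t/2)$ and $t$ stay in a common quadrant, and the argument of $M(\tau+iy)$ changes by $\pi\psi(\tau)$. Hence $M(\tau_j+i\pi)$ is real with the sign $(-1)^j$, and $\Theta_{-1}(\tau_j+i\pi)=1$. Also,
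$$\frac{|M(\tau+i\pi)|}{M(\tau)}=e^{-\pi^2\sigma^2/2}\,\frac{\tau\coth(\tau/2)}{\sqrt{\tau^2+\pi^2}}\ge\tfrac12e^{-\pi^2\sigma^2/2},$$
since $\tau\coth(\tau/2)\ge2\vee|\tau|$. With step 1 we obtain
$$(-1)^jf(-\xi_j)\ \ge\ e^{-6\sigma^2}f(\xi_j)\quad\text{for }j\in\mathbb Z.\tag{6}$$

3. Let $t=\tau_j+iy$. If $0\le y\le3$, then $|\Theta_{-1}|<\frac12$. If $3\le y\le\pi$, then $|\arg\Theta_{-1}|\le\frac23(\pi-3)$. In both cases $\operatorname{Re}\big(f(e^t)/M(t)\big)>0$. By step 2 and conjugation symmetry, $f$ has the winding number $j$ on the circle $|z|=\xi_j$.

Thus $f$ has exactly one zero in each annulus $\xi_{j-1}<|z|<\xi_j$. By (6) it is of the form $-z_j$ with $z_j=e^{t_j}>0$. Then $j-1<\psi(t_j)<j$, which yields (1).

4. The quotient of $f$ by $\prod_{j\le0}(1+z_j/z)\prod_{j\ge1}(1+z/z_j)$ has no zeros and has winding number $0$. So it equals $e^{u(z)+v(1/z)}$ with entire $u,v$. The entire function $e^{u(z)}\prod_{j\ge1}(1+z/z_j)$ is $O(f(|z|))$ at infinity, and hence of order zero by (5). By Hadamard's factorisation theorem $u$ is constant, and so is $v$ for the same reason. With $p_j:=1/(1+z_j)$ and $f(1)=1$, we get
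$$f(z)=\prod_{j\le0}\Big(p_j+\frac{1-p_j}z\Big)\prod_{j\ge1}(1-p_j+p_jz).\qquad\square$$

Completing the square in $R_k=\int_{-1/2}^{1/2}\varphi_\sigma(k+s-\mu)\,ds$ and using the mean value theorem gives, for $t\in\mathbb R$ and $k\in\mathbb Z$,
$$R_ke^{tk}/M(t)=\varphi_\sigma(k-\mu-\sigma^2t+s)\quad\text{for some }s\in[-\tfrac12,\tfrac12].\tag{7}$$

By (1), the counting function $\nu(t):=\max\{j:t_j\le t\}$ satisfies
$$|\nu(t)-\mu-\sigma^2t|<\tfrac32 .\tag{8}$$
So the number of $t_j$ in any interval of length $x$ differs from $\sigma^2x$ by at most $3$.

For $\tau\in\mathbb R$, let $P^\tau$ be the tilted law with the generating function $f_P(e^\tau z)/f_P(e^\tau)$. Tilting preserves $\mathcal P_n$ and the shift $\ell$, and $R^\tau$ has the success probabilities $p_j^\tau=1/(1+e^{t_j-\tau})$. For $P=\delta_\ell*\mathrm B_{q_1}*\dots*\mathrm B_{q_n}$ and polynomials $h$ with $h(0)=0$, we put
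$$S_P(h):=\ell h(1)+\sum_{i=1}^nh(q_i),\qquad S_{R^\tau}(h):=\sum_{j\ge1}h(p^\tau_j)+\sum_{j\le0}\big(h(p^\tau_j)-h(1)\big).$$
For arbitrary polynomials $h$, we put
$$J(h):=\int_0^1\frac{h(p)-p\,h(1)-(1-p)h(0)}{p(1-p)}\,dp .$$
The functional $J$ vanishes on affine functions and is invariant under the reflection $p\mapsto1-p$.

**Lemma 4.1.** *If $h$ is a polynomial with $h(0)=0$, then*
$$\big|S_{R^\tau}(h)-(\mu+\sigma^2\tau)h(1)-\sigma^2J(h)\big|\le\tfrac32\int_0^1|h'| .$$
*In particular, the variance of $R^\tau$ differs from $\sigma^2$ by at most $\frac34$.*

*Proof.* Fubini's theorem gives $S_{R^\tau}(h)=\int_0^1h'(p)\,\nu\big(\tau+\log\frac{1-p}p\big)\,dp$. Insert (8) and integrate by parts. For the variance take $h(p)=p(1-p)$. $\square$

The harmonic numbers enter through the next lemma.

**Lemma 4.2.** *We have $J(L_jL_k)=-4H_{j\vee k}$ if $j+k$ is even, and $J(L_jL_k)=0$ otherwise.*

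*Proof.* The odd case follows from $L_k(1-p)=(-1)^kL_k(p)$. In the even case let $j\le k$. By symmetry, and since $(1-L_j)/(1-p)$ is orthogonal to $L_k$,
$$-J(L_jL_k)=2\int_0^1\frac{1-L_jL_k}{1-p}\,dp=2\int_0^1\frac{1-L_k}{1-p}\,dp .$$
The Christoffel–Darboux identity $\frac{L_{i-1}-L_i}{1-p}=\frac2i\sum_{l<i}(2l+1)L_l$ shows that the last integral is $\sum_{i=1}^k\frac2i$. $\square$

## 5. Proofs for section 2

The $k$th cumulant of $\mathrm B_p$ is $b_k(p)$, where $b_1=p$ and $b_{k+1}=p(1-p)b_k'$. So $b_k$ has degree $k$ and leading coefficient $(-1)^{k-1}(k-1)!$. For $k\ge2$ it vanishes at $0$ and $1$, and $b_k(1-p)=(-1)^kb_k(p)$. The differences of the cumulants of $P$ and $R$ are
$$D_k:=S_P(b_k)-S_R(b_k).$$

If $P$ is $R$ or belongs to some $\mathcal P_n$, and has the variance $s^2$, then
$$|S_P(b_k)|\le k!\,s^2\ \text{ for }k\ge2,\qquad|f_P(e^{i\theta})|\le e^{-2s^2\theta^2/\pi^2}\ \text{ for }|\theta|\le\pi.\tag{9}$$
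The first bound follows by Cauchy's estimate from $|\log(1-p+pe^t)-pt|\le p(1-p)$ for $|t|\le1$. The second follows from $|1-p+pe^{i\theta}|^2=1-4p(1-p)\sin^2\frac\theta2$.

Further, $d(P,R)$ is the oscillation over $j\in\mathbb Z$ of
$$(P-R)(]-\infty,j])=\frac1{2\pi}\int_{-\pi}^\pi\frac{f_P(e^{i\theta})-f(e^{i\theta})}{-2i\sin(\theta/2)}\,e^{-i(j+1/2)\theta}\,d\theta.\tag{10}$$

The next lemma is a linearised Edgeworth expansion, with $\mathrm{He}_k$ denoting the monic Hermite polynomials.

**Lemma 5.1.** *Fix $m\ge2$. Consider a sequence of triples $(\mu,\sigma,P)$ with $\sigma\to\infty$ and $P\in\bigcup_n\mathcal P_n$, and put $A:=\max_{k\le m}|D_k|\sigma^{-k}$. If $A\to0$ or $d(P,R)\to0$, then*
$$d(P,R)=\operatorname{osc}\Big(\varphi\sum_{k=1}^m\frac{D_k}{k!\,\sigma^k}\mathrm{He}_{k-1}\Big)+o(A)+O(\sigma^{1-m})$$
*and $A=O\big(d(P,R)+\sigma^{1-m}\big)$, with $O$-constants depending only on $m$.*

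*Proof.* Suppose $d(P,R)\to0$. Then the largest atom of $P$ tends to zero, so its variance tends to infinity. The central limit theorem and convergence of types give $D_1/\sigma\to0$ and $D_2/\sigma^2\to0$. By (9), we therefore have $A\to0$ in either case.

Put $\chi_P(x):=e^{-ix\mu/\sigma}f_P(e^{ix/\sigma})$, and define $\chi_R$ likewise. By (9), both are eventually bounded in modulus by $e^{-x^2/6}$ for $|x|\le\pi\sigma$. For $|x|\le\sigma/2$ we have $\chi_P=\chi_Re^w$ with
$$w(x)=\sum_{k=1}^m\frac{D_k}{k!\,\sigma^k}(ix)^k+O(\sigma^{1-m}|x|^{m+1}),$$
and $|\chi_P-\chi_R-\chi_Rw|\le|w|^2\max\{|\chi_P|,|\chi_R|\}$.

Substitute $\theta=x/\sigma$ in (10). The range $|x|>\sigma/2$ contributes an exponentially small amount, and the quadratic remainder contributes $O(A^2+\sigma^{2-2m})$. In the linear term, $\chi_R(x)\,x/(2\sigma\sin\frac x{2\sigma})$ tends to $e^{-x^2/2}$ under a Gaussian majorant. Hence (10) equals
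$$-\varphi(y)\sum_{k=1}^m\frac{D_k}{k!\,\sigma^k}\mathrm{He}_{k-1}(y)+o(A)+O(\sigma^{1-m}),\qquad y:=\frac{j+\frac12-\mu}\sigma,$$
uniformly in $j$. Passing from this grid to all real $y$ changes the oscillation by $O(A/\sigma)$. The last claim holds because $\operatorname{osc}(\varphi\,\cdot)$ is a norm on the polynomials of degree less than $m$. $\square$

*Proof of Theorem 2.1.* We argue along an arbitrary sequence with $\sigma\to\infty$. All $O$-constants depend only on $r$.

1. We first solve a moment problem, by the Chebyshev–Markov method described in Karlin and Studden (1966). For $c\in\,]4H_r,4H_{r+1}]$ put
$$a=a(c):=\frac{4H_{r+1}-c}{c-4H_{r-1}}\in[0,1[\,,\qquad Q:=L_{r+1}+aL_{r-1},\qquad J_c(h):=c\,\frac{h(0)+h(1)}2+J(h).$$
By Lemma 4.2, $J_c(L_jL_k)$ equals $(c-4H_j)\wedge(c-4H_k)$ for even $j+k$, and $0$ otherwise. The numbers $c-4H_k$ with $k\le r$ are positive and distinct. Hence $J_c(h^2)>0$ for every $h\ne0$ of degree at most $r$. For such $h$ we also have $J_c(Qh)=0$, by the choice of $a$.

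Thus the Gaussian quadrature construction applies. The polynomial $Q$ has $r+1$ simple real zeros $x_i(c)$, and there are weights $w_i(c)>0$ with
$$\sum_iw_i(c)\,h(x_i(c))=J_c(h)\quad\text{if }\deg h\le2r+1.\tag{11}$$
This rule is symmetric about $\frac12$ and has the total weight $c$. Its nodes lie in $]0,1[\,$, since $Q>0$ on $[1,\infty[\,$.

Let $g_c:=(1+a)^2-Q^2$. This polynomial is symmetric about $\frac12$ and vanishes at $0$ and $1$. From $J_c(Q^2)=J_c(QL_{r+1})=(c-4H_{r+1})(1+a)$ we get
$$J(g_c)=c(1+a)^2+4(H_{r+1}-H_{r-1})\,a .$$
As $L_{r+1}$ has the leading coefficient $\binom{2r+2}{r+1}$, the polynomial $g_c$ equals $\beta b_{2r+2}$ plus a combination of $b_2,b_4,\dots,b_{2r}$ with bounded coefficients, where $\beta:=\binom{2r+2}{r+1}^2/(2r+1)!$. Put
$$D^*(c):=-4(H_{r+1}-H_{r-1})\,a\,\sigma^2/\beta .$$
Then Lemma 4.1 gives, for every $P\in\bigcup_n\mathcal P_n$,
$$S_P(g_c)-c\sigma^2(1+a)^2=\beta\big(D_{2r+2}-D^*(c)\big)+O\Big(1+\sum_{k\le2r}|D_k|\Big).\tag{12}$$

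From now on let $c:=n/\sigma^2$. The main term in (2) is then
$$\gamma_r\,a\,\sigma^{-2r}=\frac{T_r\,|D^*(c)|}{(2r+2)!\,\sigma^{2r+2}}.\tag{13}$$

2. *Upper bound.* Passing to the odd part of a function does not increase its oscillation, so $T_r$ is attained by an odd polynomial. Write it as $(2r+2)!\sum_{k=1}^{2r+2}\pi_k\mathrm{He}_{k-1}/k!$, with $\pi_{2r+2}=1$ and $\pi_k=0$ for odd $k$. We construct $P\in\mathcal P_n$ with exactly
$$D_k=\pi_kD^*(c)\,\sigma^{k-2r-2}\quad\text{for }k=1,\dots,2r+1.\tag{14}$$
These prescribed values are $O(1)$.

Gauss–Legendre quadrature, applied to $b_k(p)/(p(1-p))$, yields distinct $y_1,\dots,y_{2r+1}\in\,]0,1[$ and weights $\omega_i>0$ with $\sum_i\omega_ib_k(y_i)=J(b_k)$ for $2\le k\le2r+1$. For a large constant $K$, put $n_0:=\sum_i\lfloor K\omega_i\rfloor$ and
$$\Psi_K(y'):=\sum_i\lfloor K\omega_i\rfloor\,\big(b_k(y_i')\big)_{k=1}^{2r+1}\quad\text{for }y'\in[0,1]^{2r+1}.$$
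For $K\to\infty$, the maps $\Psi_K/K$ converge in $C^1$. The limit has an invertible Jacobian at $y$, because $b_1',\dots,b_{2r+1}'$ form a basis of the polynomials of degree at most $2r$. So for some $\eta>0$ and all large $K$, the range of $\Psi_K$ contains the ball of radius $\eta K$ around $\Psi_K(y)$.

Let $n_r:=n_0+1$ and $c':=c-n_0/\sigma^2$, so that $c'>4H_r$. Take $\lfloor(\sigma^2-K)w_i(c')\rfloor$ coins with success probability $x_i(c')$, for each $i$. These are at most $n-n_0$ coins.

By (11) and Lemma 4.1, the amount of the $k$th cumulant still missing for (14) is $KJ(b_k)+O(1)$ for $2\le k\le2r+1$, with a bound independent of $K$. The $k$th coordinate of $\Psi_K(y)$ has the same form. An integer shift brings the missing mean within $1$ of the first coordinate of $\Psi_K(y)$. Hence, if $K$ is fixed large enough in terms of $r$, then $n_0$ further coins achieve (14).

For the resulting $P$, the left side of (12), with $c'$ in place of $c$, is $O(1)$. So $D_{2r+2}=D^*(c')+O(1)=D^*(c)+O(1)$. The symmetry of the rule (11) and $J(b_{2r+3})=0$ give $D_{2r+3}=O(1)$. Now Lemma 5.1 with $m=2r+3$, together with (13), yields "$\le$" in (2).

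3. *Lower bound.* Let $P\in\mathcal P_n$ with $d(P,R)\le\Delta_n+\sigma^{-2r-2}$. By step 2 and Lemma 5.1 with $m=2r+3$, we have $A=O(a\sigma^{-2r}+\sigma^{-2r-2})$. In particular $D_k=O(1)$ for $k\le2r$.

Since $g_c\le(1+a)^2$ and $g_c(1)=0$, the left side of (12) is at most $0$. So $D_{2r+2}\le D^*(c)+O(1)$, and thus $|D_{2r+2}|\ge|D^*(c)|-O(1)$. Passing to the odd part shows that the oscillation in Lemma 5.1 is at least $T_r|D_{2r+2}|/((2r+2)!\,\sigma^{2r+2})$. With (13), this yields "$\ge$" in (2). $\square$

*Proofs for Remarks 2.2.* Part (a) is immediate. Part (b) follows from Theorem 2.1 with $r-1$ in place of $r$, since $\Delta_n$ decreases in $n$.

By (4), $f(e^t)/M(t)-1$ is exponentially small in $\sigma^2$, uniformly for $|t|\le1$. So the first five cumulants of $R$ are $\mu,\ \sigma^2+\frac1{12},\ 0,\ -\frac1{120},\ 0$, up to exponentially small errors. In the example in (c), $P$ is symmetric and $b_4(q)=0$, so Lemma 5.1 with $m=5$ gives the claim. In (d) we have $D_2\to-\frac1{12}$, and we apply Lemma 5.1 with $m=4$ along any subsequence with $d(P,R)\to0$. $\square$

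## 6. Proofs for section 3

In this section all constants are absolute. We put $K:=\sigma\sqrt{2\lambda}$ and $E(x):=x\log(e\sigma^2/x)$. The function $E$ increases on $]0,\sigma^2]$. We have $\rho\le\lambda_0\le\sigma^2$, and
$$\lambda_0\le E(\rho)\le2\lambda_0,\qquad E(\eta x)\le\eta\log(e/\eta)\,E(x)\quad\text{for }0<\eta\le1,\ 0<x\le\sigma^2.\tag{15}$$

*Proof of the lower bound in Theorem 3.1.* Let $P=\delta_\ell*\mathrm B_{q_1}*\dots*\mathrm B_{q_n}$ satisfy $d(P,R)\le\varepsilon$. Let $r:=\lfloor\eta\rho\rfloor$ for a small constant $\eta>0$. We show that
$$\ell+n\ \ge\ \mu+K+2H_r\sigma^2-O(\sigma^2).\tag{16}$$
Reflection then gives the same bound with $-\ell$ and $-\mu$ in place of $\ell+n$ and $\mu$. Adding the two bounds proves the claim, as $H_r\ge\log(1+\rho)-O(1)$.

1. With $x:=(\ell+n+\frac12-\mu)/\sigma$ we have $\Phi(-x)\le\varepsilon$. Hence $x\ge0$ and $\varphi(x+1)\le\varepsilon$, so $x\ge\sqrt{2\lambda}-3$. This proves (16) if $r=0$.

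Now let $r\ge1$. By (15),
$$\log(e\sigma^2)=E(1)\le E(r)\le2\eta\log(e/\eta)\,\lambda_0.\tag{17}$$
So, by taking $\eta$ small, we may assume that $\lambda_0$ is large and $\sigma^2\le e^{\lambda_0/100}$. Put
$$W:=\sigma\sqrt{\lambda_0}\ \le\ \sigma^2\wedge(K/\sqrt2),\qquad\tau:=(K-W)/\sigma^2 .$$

2. If $|k-\mu|\le K-W/4$, then
$$R_k\ge\varphi_\sigma(K-W/5)\ge\frac\varepsilon{3\sigma}\,e^{KW/(10\sigma^2)}\ge\varepsilon e^{\lambda_0/10}.$$
Let $|t-\tau|\le W/(4\sigma^2)$, and put $u_k:=P(\{k\})e^{tk}/M(t)$ and $v_k:=R_ke^{tk}/M(t)$. On the window $|k-\mu-\sigma^2t|\le W/2$, the preceding bound applies and gives $|u_k/v_k-1|\le e^{-\lambda_0/10}$.

By (7), both sequences are at least $1/(9\sigma)$ at the centre of the window and at most $e^{-\lambda_0/10}$ at its ends. Both are log-concave, since they come from Bernoulli convolutions or limits of these. So outside the window they decrease by a factor of at least $2^{1/W}$ per step. Therefore
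$$\sum_k|u_k-v_k|\le(2+8W)e^{-\lambda_0/10}\le e^{-\lambda_0/20}.\tag{18}$$

3. Let $\vartheta:=W/(100\sigma^2)$ and $z=e^\tau(1+\zeta)=e^{t+i\theta}$ with $|\zeta|\le\vartheta$. Then $|t-\tau|\le2\vartheta$ and $|\theta|\le2\vartheta$. We have $|1-p+pe^{i\theta}|\ge e^{-p(1-p)\theta^2}$, and $R^t$ has variance at most $2\sigma^2$. Hence $|f(z)|\ge f(e^t)e^{-\lambda_0/1000}$. With (5) and (18) we get
$$\big|\log\big(f_P(z)/f(z)\big)\big|\le e^{-\lambda_0/30}.$$
For $k\ge1$, the coefficient of $\zeta^k$ in this logarithm is $(-1)^{k-1}\big(S_{P^\tau}(p^k)-S_{R^\tau}(p^k)\big)/k$. Cauchy's estimate yields
$$|S_{P^\tau}(p^k)-S_{R^\tau}(p^k)|\le k\,\vartheta^{-k}e^{-\lambda_0/30}.$$

4. Let $h(p):=1-(1-p)L_r(p)^2$. Then $h(0)=0$, $h(1)=1$, and $0\le h\le1$ on $[0,1]$. Hence $\int_0^1|h'|\le2r+1$. By symmetry and Lemma 4.2, $J(h)=-\frac12J(L_r^2)=2H_r$.

The absolute values of the coefficients of $L_r$ sum to $|L_r(-1)|\le6^r$, and $\vartheta^{-2}\le10^4\sigma^2/r$. So step 3 and (17) give, for $\eta$ small enough,
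$$|S_{P^\tau}(h)-S_{R^\tau}(h)|\le\exp\big(O(E(r))-\lambda_0/30\big)\le1 .$$
Using $h\le1$ and Lemma 4.1, we conclude that
$$\ell+n\ \ge\ S_{P^\tau}(h)\ \ge\ \mu+K-W+2H_r\sigma^2-3r-\tfrac52 .$$
This proves (16), since $W\le\sigma^2$ and $r\le\sigma^2$. $\square$

For the upper bound, we replace the infinitely many very biased coins of $R$ with few others. The proof of the next lemma moves points uphill along a test polynomial and then applies Brouwer's theorem. This idea is taken from the construction of designs by Bondarenko, Radchenko and Viazovska (2013); see also Kane (2015). Here an additional weight keeps the argument away from the endpoint $1$.

**Lemma 6.1.** *Let $\sigma\ge1$, and let $(x_j)$ be a sequence in $]0,1]$ with*
$$-3\le\#\{j:a\le x_j\le b\}-\sigma^2\log(b/a)\le4\sigma^2\quad\text{for }0<a\le b\le1.\tag{19}$$
*Let $m$ be an integer with $0\le m\le\sigma^2/3000$. Then there are at most $2\sigma^2\log(1+m)+22\sigma^2$ numbers $y_i\in[0,1]$ with $\sum_iy_i^k=\sum_jx_j^k$ for $1\le k\le m$ and with $\sum_iy_i\le\sum_jx_j\le8\sigma^2$.*

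*Proof.* Applying (19) to the intervals $[xe^{-i-1},xe^{-i}]$ gives
$$\sum_{x_j\le x}x_j\le8\sigma^2x\quad\text{for }x\in\,]0,1].\tag{20}$$
For $m=0$ take the empty family. For $m\ge1$ put $h:=1/(160m)$, $x_*:=h^2/2048$, and $\mathcal J:=\{j:x_j\ge x_*\}$. By (19), $\#\mathcal J\le2\sigma^2\log m+22\sigma^2$.

1. For a unit vector $v\in\mathbb R^m$ let $G(x):=\sum_{k=1}^mv_kx^k/k$. It suffices to find $y_j(v)\in[0,1]$, continuous in $v$, with
$$\sum_{j\in\mathcal J}G(y_j(v))>\sum_jG(x_j).\tag{21}$$
Indeed, extend these maps to the unit ball by $y_j(sv):=(1-s)x_j+sy_j(v)$ for $s\in[0,1]$. The continuous vector field with the components $\frac1k\big(\sum_{j\in\mathcal J}y_j^k-\sum_jx_j^k\big)$ points outwards on the sphere by (21). So it has a zero, by Brouwer's theorem.

2. Let $w(s):=G'(s^2)(1-s^2)^{23m}$, and rescale $G$ by a positive factor so that $\max_{[-1,1]}|w|=1$. Chebyshev's bound on the growth of polynomials gives $\max_{[0,1]}|G'|\le30^m\max_{[0,1/8]}|G'|$. Since $30\,(3/4)^{23}<(7/8)^{23}$, we have $|w(s_0)|=1$ for some $s_0\in[0,\frac12]$. As $\deg w\le48m$, Bernstein's inequality gives $|w'|\le80m=1/(2h)$ on $[0,\frac45]$.

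For $j\in\mathcal J$ put $s_j:=\sqrt{x_j}$. Let $s_j':=0\vee\big(s_j+hw(s_j)\big)$ if $s_j\le\frac34$, and $s_j':=s_j$ otherwise. Then $y_j(v):=(s_j')^2$ is continuous in $v$. Between $s_j$ and $s_j'$ we have $|w(s)-w(s_j)|\le\frac12|w(s_j)|$. So there $G'(s^2)$ has the sign of $w(s_j)$ and modulus at least $\frac12|w(s_j)|$. Hence each gain
$$G(y_j)-G(x_j)=\int_{s_j}^{s_j'}2s\,G'(s^2)\,ds$$
is nonnegative.

3. Put $b:=s_0+h$. If $s_j\in[b,b+h/2]$, then $|w(s_j)|\ge\frac14$, so $s_j$ moves by at least $h/4$ and the gain is at least $bh/32$. By (19), $b^2\ge x_*$, and $\sigma^2h\ge18$, the number of such $j\in\mathcal J$ is at least
$$2\sigma^2\log\Big(1+\frac h{2b}\Big)-3\ \ge\ \frac{\sigma^2h}{2b}.$$
So the total gain is at least $\sigma^2h^2/64$. On the other hand, $|G'|\le2$ on $[0,x_*]$, and so (20) gives $\sum_{j\notin\mathcal J}|G(x_j)|\le16\sigma^2x_*=\sigma^2h^2/128$. This proves (21). $\square$

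*Proof of the upper bound in Theorem 3.1.* Let $m_1:=\lceil100(1\vee\rho)\rceil$ and $m:=m_1\wedge\lfloor\sigma^2/3000\rfloor$.

1. Let $\alpha\in\,]0,\frac14]$. Define $j_-$ and $j_+$ by requiring that $\alpha<p_j<1-\alpha$ iff $j_-<j\le j_+$. Then $f=f_-f_0f_+$ with
$$f_-(z):=\prod_{j\le j_-}\Big(p_j+\frac{1-p_j}z\Big),\qquad f_+(z):=\prod_{j>j_+}(1-p_j+p_jz),$$
$$f_0(z):=z^{j_-}\prod_{j_-<j\le j_+}(1-p_j+p_jz).$$
By (8), the numbers $x_j:=p_j/\alpha$ with $j>j_+$ satisfy (19). With the $y_i$ from Lemma 6.1, put $g_+(z):=\prod_i\big(1+\alpha y_i(z-1)\big)$. In the same way, the numbers $(1-p_j)/\alpha$ with $j\le j_-$ yield a finite product $g_-$ in the variable $1/z$. Expanding the logarithms gives, if $\omega_\pm:=\alpha|z^{\pm1}-1|\le\frac12$,
$$|\log f_\pm(z)|\le16\sigma^2\omega_\pm,\qquad\big|\log\big(g_\pm(z)/f_\pm(z)\big)\big|\le16\sigma^2\omega_\pm^{m+1}.\tag{22}$$
The product $g_-f_0g_+$ is the generating function of a law with at most
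$$2\sigma^2\log(1/\alpha)+4\sigma^2\log(1+\rho)+O(\sigma^2)\tag{23}$$
coins.

2. Suppose $m=m_1$. Then $\sigma^2\ge3000$ and $\rho<\sigma^2$, so $\lambda_0=\lambda$. Take $\alpha:=\frac14$, and let $P$ have the generating function $g_-f_0g_+$. As $m\ge2$, the laws $P$ and $R$ have the same variance, which is at least $\sigma^2-\frac34$. By (9) and (22),
$$|f_P(e^{i\theta})-f(e^{i\theta})|\le32\sigma^2(|\theta|/4)^{m+1}e^{-\sigma^2\theta^2/5}\quad\text{for }|\theta|\le\pi .$$
Hence (10) gives
$$d(P,R)\le8\pi\sigma^2\max_{\theta>0}\,(\theta/4)^me^{-\sigma^2\theta^2/5}\le26\,\sigma^2e^{-E(m)/2}.$$
By (15) we have $E(m)\ge17E(1\vee\rho)$, and thus $E(m)/2\ge\lambda+7\log(e\sigma^2)$. So $d(P,R)\le\varepsilon$, and (23) proves the claim in this case.

3. Suppose $m<m_1$, so that $m+1>\sigma^2/3000$. We remove most of the remaining error by perturbing $f_0$, without raising its degree or making any of its zeros nonreal.

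Put $U:=K/\sigma^2+1$, $\eta:=e^{-10\sigma^2}$, and $\alpha:=e^{-U-C_0}$. If the constant $C_0$ is large enough, then (22) shows that
$$F:=\frac f{g_-g_+}-f_0=f\cdot\Big(\frac1{g_-g_+}-\frac1{f_-f_+}\Big)$$
is holomorphic on the annulus $e^{-U}\le|z|\le e^U$ and satisfies $|F(z)|\le\eta f(|z|)$ there. Its Laurent coefficients $F_k$ are real, and by (5),
$$|F_k|\le2\eta M(t)e^{-tk}\quad\text{for }|t|\le U.\tag{24}$$

Let $\mathcal K:=\{k:|\tau_k|\le U\}$. Since $t_k<\tau_k<t_{k+1}$, we have $\mathcal K\subseteq\{j_-,\dots,j_+\}$. Define
$$g_0(z):=f_0(z)+\sum_{k\in\mathcal K}F_kz^k .$$
For $k\in\mathcal K$, take $t=\tau_k$ in (24) and (7). As $|k-\mu-\sigma^2\tau_k|<\frac12$, we get $|F_k|\le2\eta R_k/\varphi_\sigma(1)\le9\sigma\eta R_k$. Therefore, for *every* $z\ne0$,
$$|g_0(z)-f_0(z)|\le9\sigma\eta f(|z|)<e^{-6\sigma^2}f(|z|).$$

Let $j_-\le j\le j_+$. Then $f_-(-\xi_j)$ and $f_+(-\xi_j)$ lie in $]0,1[\,$, since all their factors do. So (6) gives $(-1)^jf_0(-\xi_j)\ge e^{-6\sigma^2}f(\xi_j)$, and hence $(-1)^jg_0(-\xi_j)>0$. Thus the polynomial $z^{-j_-}g_0(z)$, of degree at most $j_+-j_-$, has $j_+-j_-$ negative zeros.

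It follows that $g:=g_-g_0g_+$ is $g(1)$ times the generating function of some $P\in\mathcal P_n$. Here, by (23),
$$n\le2K+4\sigma^2\log(1+\rho)+O(\sigma^2).$$

4. It remains to bound the error of this $P$. On the unit circle we have
$$g-f=-g_-g_+\sum_{k\notin\mathcal K}F_kz^k .$$
Since $g_-g_+$ is a probability generating function, the coefficients of $g-f$ have $\ell^1$-norm at most $\sum_{k\notin\mathcal K}|F_k|$. For $k\notin\mathcal K$ we have $|k-\mu|>\sigma^2U$. Using (24) with $t=\pm U$, together with $U\ge1$ and $\sinh(U/2)/(U/2)\le e^{U/2}$, we obtain
$$\sum_{k\notin\mathcal K}|F_k|\le8\eta\,e^{-U(\sigma^2U-1)/2}\le8\eta\,e^{-K^2/(2\sigma^2)}=8\eta\varepsilon .$$
In particular $|g(1)-1|\le8\eta\varepsilon$, and so $d(P,R)\le16\eta\varepsilon\le\varepsilon$. $\square$
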